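# A note on robust testing of many separated hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding which of $k$ total variation balls contains the density of an i.i.d. sample. The centers are at $L_1$ distance at least $2\Delta$ from one another, and each radius is $\epsilon$ less than half the distance to the nearest center. The known density-free bounds ask for about $\epsilon^{-2}\log k$ observations. We show that for fixed $\Delta\le 1/2$ and a fixed error probability $\delta\le 1/8$, the worst-case sample size is of order $\epsilon^{-2}+\log k$. In this range we determine its order jointly in all four parameters. For fixed $\Delta$ and $\delta$ we also find its exact asymptotic value when $\epsilon^2\log k\to\infty$. The upper bounds come from a test based on censored ranks. The minimum distance test does not attain them, and no test does if the distortion is made by an adversary who sees the sample.

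KEY WORDS AND PHRASES: robust hypothesis testing, minimax sample size, Johnson bound, list decoding

## 1 Results

We work in the model of Devroye, Györfi and Lugosi [6]. Nominal densities $f^{(1)},\dots,f^{(k)}$ on $\mathbb R^d$ are given, with $k\ge2$. Write $\|f-g\|=\int|f-g|$ and $\Delta_j=\frac12\min_{i\ne j}\|f^{(i)}-f^{(j)}\|$. The common density $f$ of the independent observations $X_1,\dots,X_n$ lies in one of the classes

$$H_j=\{f:\|f-f^{(j)}\|\le\Delta_j-\epsilon\},\qquad j=1,\dots,k,$$

and a test has to name that class. Call the family *$\Delta$-separated* if $\Delta_j\ge\Delta$ for all $j$. For $0<\epsilon\le\Delta<1$, let $N(k,\Delta,\epsilon,\delta)$ be the least $n$ for which every $\Delta$-separated family of $k$ densities has a test, possibly randomized, that errs with probability at most $\delta$ for all $f\in\bigcup_jH_j$. Logarithms are natural, and we abbreviate

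$$r=\Delta-\epsilon,\qquad \kappa=\epsilon+\Delta^2 .$$

For two hypotheses, Huber [10] found the minimax test, a censored likelihood ratio test. For general $k$, it is proved in [6] that a minimum distance test in the manner of Yatracos [16] errs with probability at most $2k(k-1)^2e^{-n\epsilon^2/2}$. Hence $N=O(\epsilon^{-2}\log(k/\delta))$. The same product of $\epsilon^{-2}$ and $\log k$ is the benchmark in the later work on hypothesis selection; see Bousquet, Kane and Moran [3], Bousquet et al. [2], and Kale, Shaeiri and Talwar [12]. Fano's inequality shows that the product is needed when the nominal densities are at distances of order $\epsilon$. That argument says nothing about large balls that almost touch, where robustness matters most, and we know of no better bound for that case.

We show that for such balls the product becomes a sum. The reason is geometric: every pair of balls may almost touch, but no density is close to many of them at once. The proposed test therefore uses $n_1$ observations to draw up a short list, and the remaining $n_2=n-n_1$ to choose from it.

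The test has parameters $\lambda>0$, $\tau\in(0,1)$, and an integer $L\ge1/\tau$. If $k\le L$, the list contains all indices. Otherwise let $\mathcal W$ be the set of probability vectors $w\in\mathbb R^k$ with $\max_jw_j\le1/L$. For each $x$, order the indices by increasing value of $f^{(j)}(x)$, breaking ties by index, and call this order $\prec_x$. Define the weighted rank, its censored version, and a centering constant by

$$R_j^w(x)=\sum_{i\prec_xj}w_i+\frac{w_j}2,\qquad \phi_j^w(x)=\max\{R_j^w(x),\tau\},$$

$$m_j(w)=\int\phi_j^wf^{(j)}-\frac{(1-\tau)(\Delta_j-\epsilon)}2 .$$

Let $\mathcal E(w)=-\sum_jw_j\log w_j$, and for $s\in\mathbb R^k$ put

$$\Psi(s)=\max_{w\in\mathcal W}\{\lambda\langle w,s\rangle+\mathcal E(w)\}.$$

By strict concavity the maximizer $W(s)$ is unique, and so it is continuous in $s$.

*First stage.* Start from $S_0=0\in\mathbb R^k$. For $t=1,\dots,n_1$, choose $w_t\in\mathcal W$ and update the scores so that

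$$w_t=W\big(S_{t-1}-m(w_t)\big),\qquad S_t=S_{t-1}-m(w_t)+\phi^{w_t}(X_t).$$

Since $m$ is continuous, Brouwer's theorem provides such a $w_t$. We fix one for each of the finitely many possible values of $S_{t-1}$. The list consists of $L$ indices with the largest final scores $S_{n_1,j}$.

*Second stage.* Let $\mu$ be the empirical measure of the remaining observations, and let $A_{i,j}=\{f^{(i)}>f^{(j)}\}$. For $i<j$ in the list, $i$ beats $j$ if

$$\mu(A_{i,j})\ge\frac12\int_{A_{i,j}}\big(f^{(i)}+f^{(j)}\big),$$

and otherwise $j$ beats $i$. Accept the index that beats all others in the list, or any index if there is none.

To state the bound, put

$$b(\tau)=\frac{1+\tau\Delta+(1-\tau)\epsilon}2,\qquad \Lambda(\lambda,\tau)=\log\int_0^1e^{\lambda\max(u,\tau)}\,du,$$

$$c=\lambda\Big(b(\tau)-\frac{\Delta}{2L}\Big)-\Lambda(\lambda,\tau).$$

**Theorem 1** *For every $\Delta$-separated family and every $f\in\bigcup_jH_j$,*

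$$\mathbb P\{\text{error}\}\le\exp\Big(-\frac{2(n_1c-\log k)_+^2}{\lambda^2n_1}\Big)+(\min(k,L)-1)\,e^{-n_2\epsilon^2/2}.\tag{1}$$

*In particular, with $\tau=\Delta/2$, $L=\lceil8/\Delta\rceil$ and $\lambda=\kappa/4$,*

$$\mathbb P\{\text{error}\}\le\sqrt k\,e^{-n_1(\epsilon+\Delta^2)^2/512}+\min(k,8/\Delta)\,e^{-n_2\epsilon^2/2}.\tag{2}$$

**Proof.** For the first stage we may assume $k>L$. We need three facts about censored ranks, valid for all $w\in\mathcal W$. Since $\phi_j^w$ takes values in $[\tau,1]$,

$$\int\phi_j^wf\ge m_j(w)\qquad\text{for all }f\in H_j.\tag{3}$$

For fixed $x$, the numbers $R_j^w(x)$ are the midpoints of intervals of lengths $w_j$ that partition $[0,1]$. The function $u\mapsto e^{\lambda\max(u,\tau)}$ is convex, so

$$\sum_jw_je^{\lambda\phi_j^w(x)}\le e^{\Lambda(\lambda,\tau)}\qquad\text{for all }x.\tag{4}$$

Finally, $2R_j^w(x)-1=\sum_{i\prec_xj}w_i-\sum_{j\prec_xi}w_i$, whence

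$$\sum_jw_j\int(2R_j^w-1)f^{(j)}=\sum_{i<j}w_iw_j\|f^{(i)}-f^{(j)}\|\ge\sum_{i<j}w_iw_j(\Delta_i+\Delta_j)=\sum_jw_j(1-w_j)\Delta_j .$$

As $\phi_j^w\ge R_j^w$ and $w_j\le1/L\le\tau$, this gives

$$\langle w,m(w)\rangle\ge\frac12\Big(1+(1-\tau)\epsilon+\sum_jw_j(\tau-w_j)\Delta_j\Big)\ge b(\tau)-\frac\Delta{2L}.\tag{5}$$

Next we show that $\Psi(S_t)\le\Psi(S_{t-1})-c$, whatever the data. Let $s\in\mathbb R^k$ and $w=W(s)$. All $w_j$ are positive, because the entropy has infinite slope at zero. The first-order condition for the maximum says that $\sum_j(v_j-w_j)(\lambda s_j-\log w_j)\le0$ for all $v\in\mathcal W$. Equivalently,

$$\lambda\langle v,s\rangle+\mathcal E(v)\le\Psi(s)+\sum_jv_j\log\frac{w_j}{v_j}.$$

Add $\lambda\langle v,z\rangle$ to both sides and apply Jensen's inequality. This yields

$$\Psi(s+z)\le\Psi(s)+\log\sum_jW_j(s)e^{\lambda z_j}\qquad\text{for all }z\in\mathbb R^k.\tag{6}$$

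Now take $s=S_{t-1}-m(w_t)$ and $z=\phi^{w_t}(X_t)$. Then $W(s)=w_t$, and by (6), (4) and (5),

$$\Psi(S_t)\le\lambda\langle w_t,S_{t-1}\rangle+\mathcal E(w_t)-\lambda\langle w_t,m(w_t)\rangle+\Lambda(\lambda,\tau)\le\Psi(S_{t-1})-c .$$

Since $\Psi(0)=\log k$, we get $\Psi(S_{n_1})\le\log k-n_1c$.

Suppose that $f\in H_j$ and that $j$ misses the list. The uniform distribution on the list belongs to $\mathcal W$, so

$$\lambda S_{n_1,j}\le\Psi(S_{n_1})\le\log k-n_1c .$$

Given the past, each increment of $S_{t,j}$ has nonnegative mean by (3), and it lies in an interval of length one. The martingale form of Hoeffding's inequality [9] gives $\mathbb P\{S_{n_1,j}\le-u\}\le e^{-2u^2/n_1}$ for $u\ge0$. This accounts for the first term of (1).

In the second stage, let $A$ be the set used to compare $j$ with a rival $i$. The nominal value $\int_Af^{(j)}$ lies on the winning side of the threshold, at distance $\|f^{(i)}-f^{(j)}\|/4\ge\Delta_j/2$. The true value $\int_Af$ differs from it by at most $(\Delta_j-\epsilon)/2$. Thus $j$ loses to $i$ with probability at most $e^{-n_2\epsilon^2/2}$. The list is independent of $\mu$, and (1) follows.

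For (2), Hoeffding's lemma gives

$$\Lambda(\lambda,\tau)\le\lambda(1+\tau^2)/2+\lambda^2/8.\tag{7}$$

With the stated parameters,

$$b(\tau)-\frac\Delta{2L}-\frac{1+\tau^2}2\ge\frac{\Delta^2}{16}+\frac\epsilon4\ge\frac\kappa{16},\tag{8}$$

so that $c\ge\kappa^2/128=\lambda^2/8$. Put $a=n_1\kappa^2/128$. The first term of (1) is then at most $\exp(-(a-\log k)_+^2/(4a))\le\sqrt k\,e^{-a/4}$. □

In (2), the factor that grows without bound in $k$ comes with an exponent that stays positive as $\epsilon\to0$. The next theorem shows that both $\Delta^2$ and $1/\Delta$ belong in the answer.

**Theorem 2** *For all $k\ge2$, $0<\epsilon\le\Delta\le1/2$ and $0<\delta\le1/8$, the number $N(k,\Delta,\epsilon,\delta)$ lies between two positive absolute constant multiples of*

$$\frac{\log k}{(\epsilon+\Delta^2)^2}+\frac{\log\min(k,1/\Delta)+\log(1/\delta)}{\epsilon^2}.$$

**Proof.** The upper bound follows from (2), since $\kappa\ge\epsilon$. For the lower bound we give three examples. They live on finite disjoint unions of unit cubes of various dimensions, which can be carried into $\mathbb R^d$ by a measure-preserving isomorphism. Each index $j$ has a *private* cube $P_j$ on which all other nominal densities vanish. If an example uses fewer than $k$ indices, every remaining $f^{(j)}$ is uniform on $P_j$.

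We use Fano's inequality in the following form. Suppose that $g_j\in H_j$ for $j=1,\dots,\ell$, where $\ell\ge4$, and that each $g_j$ has Kullback–Leibler divergence at most $D$ from one common density. Then $\frac78\log\ell\le ND+\log2$, so

$$N\ge\frac{\log\ell}{3D}.\tag{9}$$

*The term in $\delta$.* Let $f^{(1)}$ and $f^{(2)}$ put masses $(1\pm\Delta)/2$ on two cubes, in opposite orders. The corresponding densities with masses $(1\pm\epsilon)/2$ lie in $H_1$ and $H_2$, and their Hellinger affinity is $\sqrt{1-\epsilon^2}$. The two error probabilities of any test therefore add up to at least $\frac12(1-\epsilon^2)^n$. Hence

$$N\ge\frac{3\log(1/(4\delta))}{4\epsilon^2}\ge\frac{\log(1/\delta)}{4\epsilon^2}.\tag{10}$$

*The term in $\min(k,1/\Delta)$.* Let $\ell=\min(k,\lfloor1/\Delta\rfloor)$. If $\ell<6$, this term is covered by (10). Otherwise $\epsilon\le1/6$. For $j\le\ell$, let $g_j$ equal $\frac12(1+6\epsilon(2x_j-1))$ on $[0,1]^\ell$ and $\frac12$ on a separate unit interval. In that interval choose disjoint subintervals $B_1,\dots,B_\ell$ of length $r$. Obtain $f^{(j)}$ from $g_j$ by moving the mass of $B_j$ to $P_j$. Then

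$$\|f^{(i)}-f^{(j)}\|=2r+2\epsilon=2\Delta\quad(i<j\le\ell),\qquad\|g_j-f^{(j)}\|=r,$$

so $g_j\in H_j$. The divergence of $g_j$ from the density equal to $\frac12$ on both pieces is at most the $\chi^2$ divergence, which is $6\epsilon^2$. By (9), $N\ge\log\ell/(18\epsilon^2)$.

*The term in $k$.* Let $y$ be a nondecreasing density on $[0,1]$, and choose $\tau$ with $\int_0^\tau y=r/2$. Put $g_j(x)=y(x_j)$ on $[0,1]^k$. Obtain $f^{(j)}$ from $g_j$ by moving the mass of $\{x_j\le\tau\}$ to $P_j$, so that $\|g_j-f^{(j)}\|=r$. The minimum of two independent uniform variables has density $2(1-u)$. Hence for $i\ne j$,

$$1-\tfrac12\|f^{(i)}-f^{(j)}\|=\int\min(f^{(i)},f^{(j)})=2\int_\tau^1(1-u)y(u)\,du .$$

The family is therefore $\Delta$-separated, and $g_j\in H_j$ for all $j$, provided that

$$2\int_\tau^1(1-u)y(u)\,du\le1-\Delta.\tag{11}$$

The divergence of $g_j$ from the uniform density on $[0,1]^k$ is $\int y\log y$.

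If $\kappa\le1/6$, take $y(u)=1+3\kappa(2u-1)$. Then $y\ge1/2$, so $\tau\le r$. The left side of (11) is at most

$$1-\kappa-(1-\tau)r\le1-\kappa-r+r^2\le1-\Delta,$$

and $\int y\log y\le\int(y-1)^2=3\kappa^2$. If $\kappa>1/6$, take $y=2\,\mathbb I_{(1/2,1]}$. The left side of (11) is then at most $1/2$, and $\int y\log y=\log2\le25\kappa^2$. In both cases (9) gives $N\ge\log k/(75\kappa^2)$ for $k\ge4$. Smaller $k$ are covered by (10). □

When the term in $k$ dominates, suitable parameters make the test optimal in the leading constant as well. For $0\le\epsilon\le\Delta<1$ define

$$C(\Delta,\epsilon)=\sup_{\lambda>0,\ 0<\tau<1}\Big\{\frac\lambda2\big(1+\tau\Delta+(1-\tau)\epsilon\big)-\log\Big(\tau e^{\lambda\tau}+\frac{e^\lambda-e^{\lambda\tau}}\lambda\Big)\Big\}.$$

The expression in braces is $\lambda b(\tau)-\Lambda(\lambda,\tau)$. By continuity, allowing $\tau=0$ does not change the supremum. Taking $\tau=r/2$ in (7) shows that $C(\Delta,\epsilon)\ge\frac12(\epsilon+r^2/4)^2$. In particular, $C(\Delta,0)\ge\Delta^4/32>0$.

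**Theorem 3** *Fix $\Delta,\delta\in(0,1)$. Let $k\to\infty$, and let $\epsilon=\epsilon_k\in(0,\Delta]$ satisfy $\epsilon_k\to\epsilon_0\ge0$ and $\epsilon_k^2\log k\to\infty$. Then $C(\Delta,\epsilon_0)$ is finite, and*

$$N(k,\Delta,\epsilon_k,\delta)\sim\frac{\log k}{C(\Delta,\epsilon_0)}.$$

The case $\epsilon_0=0$ is included. A margin that shrinks more slowly than $(\log k)^{-1/2}$ thus has no effect on the leading term.

**Proof.** Let $0<c'<C(\Delta,\epsilon_0)$. Fix $\lambda$, $\tau$ and $L$ so that $c$, evaluated at $\epsilon_0$, exceeds $c'$. With $n_1=\lceil\log k/c'\rceil$, the first term of (1) tends to zero. The second is at most $\delta/2$ for some $n_2=O(\epsilon_k^{-2})=o(\log k)$. Hence

$$\limsup N/\log k\le1/C(\Delta,\epsilon_0).\tag{12}$$

For the converse, suppose first that $\epsilon>0$ is fixed. We use the last example of the previous proof with

$$y(u)=e^{\lambda\max(u,\tau)-\Lambda(\lambda,\tau)}.$$

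For each $\lambda\ge0$, the mass

$$\int_0^\tau y=\frac{\tau}{\tau+\int_0^{1-\tau}e^{\lambda u}du}$$

increases strictly from $0$ to $1$ as $\tau$ runs over $[0,1]$. It equals $r/2$ at a unique $\tau=\tau(\lambda)<1$, which is continuous in $\lambda$.

At $\lambda=0$, the left side of (11) equals $(1-r/2)^2>1-\Delta$. For $\lambda>0$ it is at most $2/\lambda$. Indeed, if $U$ has density $y$, then given $U>\tau$ the variable $1-U$ is a truncated exponential with rate $\lambda$. So equality holds in (11) for some $\lambda>0$. For this $\lambda$,

$$\int_0^1\max(u,\tau)y(u)\,du=\frac{\tau r}2+\Big(1-\frac r2\Big)-\frac{1-\Delta}2=b(\tau).$$

Consequently $I=\int y\log y=\lambda b(\tau)-\Lambda(\lambda,\tau)$ satisfies $0<I\le C(\Delta,\epsilon)$.

Let $U_1,\dots,U_n$ be independent with density $y$, and let $a$ be real. Under $g_j$, the probability that a test accepts $j$ is at most $\mathbb P\{\sum_t\log y(U_t)>a\}$ plus $e^a$ times the probability that it accepts $j$ under the uniform density. Averaging over $j$, the probability of a correct decision is at most

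$$\mathbb P\Big\{\sum_{t=1}^n\log y(U_t)>a\Big\}+\frac{e^a}k .$$

Fix $\eta\in(0,1)$, and take $n=\lfloor(1-\eta)\log k/I\rfloor$ and $a=(1-\eta/2)\log k$. Both terms tend to zero, the first by the law of large numbers. Thus $\liminf N/\log k\ge1/I$. Together with (12), this shows that $C(\Delta,\epsilon)=I<\infty$ and proves the theorem for fixed $\epsilon$.

For varying $\epsilon_k$, note that $N$ is nonincreasing in $\epsilon$. If $\epsilon_0=\Delta$, compare with the fixed margin $\Delta$. Otherwise compare with a fixed $\epsilon'>\epsilon_0$ and let $\epsilon'\downarrow\epsilon_0$. The function $C(\Delta,\cdot)$ is convex, nondecreasing and finite on $[0,\Delta]$, so it is right-continuous. □

Under $H_j$, the data may be viewed as a sample from $f^{(j)}$ in which an expected fraction of at most $(\Delta_j-\epsilon)/2$ of the points has been replaced, independently from point to point. In the *adversarial model*, an opponent inspects the whole sample from $f^{(j)}$ and then replaces at most $n(\Delta_j-\epsilon)/2$ points. This moves each $\mu(A)$ by at most $(\Delta_j-\epsilon)/2$. The second stage alone, applied to all $k$ indices, therefore errs with probability at most $(k-1)e^{-n\epsilon^2/2}$. In this model the product cannot be avoided.

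**Theorem 4** *There is an absolute constant $k_0$ with the following property. For $k\ge k_0$ and $0<\epsilon\le\Delta\le1/2$, there is a family with $\Delta_1=\dots=\Delta_k=\Delta$ for which every test in the adversarial model has worst-case error probability at least $1/4$ whenever*

$$n\le\frac{\log k}{16\epsilon^2}.$$

**Proof.** We first record a bound on the binomial tail. For $1/4\le q\le1/2$ and $u\ge0$,

$$\mathbb P\{\mathrm{Bin}(n,q)\ge\min(n,nq+u\sqrt n)\}\ge e^{-9(u+1)^2}.\tag{13}$$

To see this, replace $q$ by $q'=\min(1,q+(u+1)/\sqrt n)$. By Chebyshev's inequality the event then has probability at least $3/4$. The divergence of the new law from the old is at most $n(q'-q)^2/(q(1-q))\le\frac{16}3(u+1)^2$. By data processing, the probability $\pi$ in (13) satisfies $\frac34\log(1/\pi)\le\frac{16}3(u+1)^2+\log2$, which proves (13).

Put $p=(1+\Delta)/2$ and $q=(1-\Delta)/2$. Let $f^{(j)}$ be the law of $k$ independent bits, of which the $j$-th has mean $p$ and the others have mean $q$. (To obtain densities, spread each atom uniformly over its own cube.) All pairwise distances equal $2\Delta$.

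Draw the true index $J$ uniformly. The clean sample is an $n\times k$ binary matrix with column sums $T_1,\dots,T_k$. Let $J'$ maximize $T_j$ over $j\ne J$, with ties broken at random. Write $e^*$ for the worst-case error probability of a given test. If the opponent does nothing, the Bayes rule selects a largest column sum. Therefore

$$e^*\ge\mathbb P\{T_{J'}>T_J\}.\tag{14}$$

Now let $B=2\lfloor nr/2\rfloor$ and $E=\{0\le T_J-T_{J'}\le B\}$. On $E$, the opponent looks at the rows with entries $(1,0)$ in columns $(J,J')$. It picks $(T_J-T_{J'})/2$ of them uniformly at random, rounding up or down by a fair coin, and changes these entries to $(0,1)$. This is within its budget.

Condition on $J$, $J'$, all column sums, the other $k-2$ columns, and the entrywise sum of columns $J$ and $J'$. Let $h$ be the number of rows in which these two columns differ. Before the change, the rows of type $(1,0)$ form a uniform subset of these $h$ rows, of a fixed size. After it, they form a uniform subset whose size is $\lfloor h/2\rfloor$ or $\lceil h/2\rceil$ with equal probability. This law is invariant under complementation.

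It follows that, given $E$ and $(J,J')=(i,j)$, the law of the altered matrix is invariant under the exchange of columns $i$ and $j$. By the symmetry of the model, it equals the law given $E$ and $(J,J')=(j,i)$. These two events are equally likely and call for different decisions, so $e^*\ge\mathbb P(E)/2$. With (14) we obtain

$$3e^*\ge\mathbb P\{T_{J'}\ge T_J-B\}.$$

With probability at least $1-e^{-2}$ we have $T_J\le np+\sqrt n$. Since $B\ge nr-2$, we then have

$$T_J-B\le\min(n,\,nq+n\epsilon+3\sqrt n).$$

By (13), each of the other $k-1$ column sums reaches the right side, independently, with probability at least

$$\exp\big(-9(\tfrac14\sqrt{\log k}+4)^2\big)=k^{-9/16-o(1)}.$$

Hence $3e^*\ge1-e^{-2}-o(1)$, where the $o(1)$ depends on $k$ alone. This exceeds $3/4$ for large $k$. □

## 2 Discussion

METHODOLOGY. The plan of the test comes from coding theory. List decoding goes back to Elias [7], and Johnson's bound [11] keeps the list short somewhat beyond half the minimum distance. Inequality (5) is a dual form of that bound for densities. The first stage is an exponential weights algorithm with an entropy projection, as in Herbster and Warmuth [8]. Weighted comparisons of all candidates at once appear in hypothesis selection [2, 3], where one seeks a density that is almost as close as $f$ to every candidate. Combined with Johnson's bound, such a density would also give a short list. Censoring is Huber's idea [10]. Here it is applied to ranks, and this is what gives the exact constant.

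COMPUTATION. The fixed point is needed only for that constant. Keep $\tau$ and $L$ as in (2), but take $\lambda=\kappa/32$ and the explicit weights $w_t=W(S_{t-1})$. The numbers $\phi_j^{w_t}(X_t)-m_j(w_t)$ lie in $[-1,3/2]$. By convexity, (5) and (8), their $w_t$-average is at most $-\kappa/16$. So (6) and Hoeffding's lemma show that $\Psi$ falls by at least $\kappa^2/1024$ at each step, and (2) holds with $4096$ in place of $512$. Each step requires sorting $k$ values and evaluating $k$ integrals. Unlike the integrals in [6], these depend on the data.

OVERLAPPING HYPOTHESES. The analysis of the first stage does not use the sign of $\epsilon$. For a radius $r=\Delta-\epsilon\in(0,2)$ and $\tau=r/2$,

$$2b(\tau)-(1+\tau^2)=(1-r/2)^2-(1-\Delta).$$

By (7), $c$ can be made positive whenever $r<2(1-\sqrt{1-\Delta})$. For fixed $\Delta$ and such $r$, a sample of size $O(\log k)$ therefore yields a list of bounded length that contains the true index with probability tending to one. This range of radii is best possible. At $r=2(1-\sqrt{1-\Delta})$, condition (11) holds with $y\equiv1$, and one density lies in all $k$ balls.

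THE MINIMUM DISTANCE TEST NEEDS THE PRODUCT. A finer analysis of the test of [6] would not give Theorem 1. That test minimizes

$$D_j=\max_{A\in\mathcal A}\Big|\int_Af^{(j)}-\mu_n(A)\Big|,$$

where $\mathcal A=\{A_{i,j}:i<j\}$ and $\mu_n$ is the empirical measure of the whole sample. Let $\Delta=1/6$. Let $f=1/5$ on four unit cubes $V_1,\dots,V_4$ and on $Q=[0,1]^k$. Put $Q_j=\{x\in Q:x_j>1/2\}$ and

$$f^{(1)}=f+\tfrac{\Delta-\epsilon}2(\mathbb I_{V_1}-\mathbb I_{V_2}),\qquad f^{(2)}=f+\tfrac{\Delta+\epsilon}2(\mathbb I_{V_3}-\mathbb I_{V_4}),$$

$$f^{(j)}=\tfrac14\mathbb I_{V_2}+\tfrac12\mathbb I_{Q_j}+\tfrac12\mathbb I_{P_j}\qquad(j\ge3).$$

The family is $\Delta$-separated and $f\in H_1$. We claim that, as $k\to\infty$, the test errs with probability tending to one whenever

$$200\log k\le n\le\frac{\log k}{400\epsilon^2}.$$

Write $Z(A)=\mu_n(A)-\int_Af$. With probability at least $1-k^2e^{-n/72}$, all $A\in\mathcal A$ satisfy $|Z(A)|\le\Delta/2$. Every such set except $A_{1,2}$ contains both or neither of $V_3$ and $V_4$. So on this event

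$$D_2\le\frac{\Delta+\epsilon}2+|Z(A_{1,2})|.$$

For $j\ge3$ we have $A_{1,j}=V_1\cup V_3\cup V_4\cup(Q\setminus Q_j)$. If $n'$ points fall in $Q$ and $T_j$ of them fall in $Q_j$, then

$$D_1\ge\frac{\Delta-\epsilon}2+Z(V_2)+\frac{Z(Q)}2+\max_{j\ge3}\frac{T_j-n'/2}n .$$

Given $n'$, the $T_j$ are independent $\mathrm{Bin}(n',1/2)$ variables. With probability tending to one, $n'\ge n/6$ and, by (13), some $T_j$ is at least $n'/2+\frac14\sqrt{n'\log k}$. Then

$$D_1-D_2\ge\tfrac1{10}\sqrt{\log k/n}-\epsilon-O_P(n^{-1/2}).$$

The claim follows because $\epsilon\le\frac1{20}\sqrt{\log k/n}$.

ADVERSARIAL DISTORTION. Fix $\Delta\le1/2$ and $\delta\le1/8$, and let $\epsilon^{-2}=\log k$. By Theorems 2 and 4, the worst-case sample size is of order $\log k$ for i.i.d. data and of order $\log^2k$ against an adversary. For $k=2$, Vallinayagam, Pensia and Jog [15] show that the two models are comparable after a slight rescaling of the radius. Canonne et al. [4] found a polynomial gap in Gaussian mean testing, and Blanc and Valiant [1] bound the gap in general on finite domains. The gap here resembles that between oblivious and omniscient channels in coding theory; see Langberg [13].

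TESTS BASED ON DENSITY ESTIMATES. It is doubted in [6] that the test which picks the nominal density nearest to a density estimate has an error bound uniform over $\bigcup_jH_j$. For a kernel estimate $f_n$, with a probability kernel and a deterministic bandwidth $h$, the replacement picture above gives one. Let $\eta_n$ be the largest expected $L_1$ error of $f_n$ under the $k$ *nominal* densities. Replacing one observation moves $f_n$ by at most $2/n$ in $L_1$. So for $f\in H_j$, coupling gives

$$\mathbb E\|f_n-f^{(j)}\|\le\Delta_j-\epsilon+\eta_n .$$

An error requires $\|f_n-f^{(j)}\|\ge\Delta_j$. By the bounded differences inequality [14],

$$\mathbb P\{\text{error}\}\le e^{-n(\epsilon-\eta_n)_+^2/2}\qquad\text{for all }f\in\textstyle\bigcup_jH_j .$$

Here $\eta_n\to0$ if $h\to0$ and $nh^d\to\infty$; see [5]. This bound has no factor in $k$, but it is not density-free, since $\eta_n$ may tend to zero arbitrarily slowly. Theorem 2 gives the least dependence on $k$ that a density-free bound can have.
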